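\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\title{Mean versus Variance in Stochastic Gradient Descent:\\
A Short Proof of a Theorem of Li, Xu, and Xing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Li, Xu, and Xing on mini-batch stochastic gradient descent (SGD) for a strongly convex objective made of a sampled finite sum and an exactly differentiated term. All hypotheses and constants of the theorem are retained. We bound the mean and the variance of the next iterate and add the two bounds. The mean is controlled by the values of the objective at the four vertices of a rectangle. No cocoercivity inequality or second derivative is used, and the norm of the full gradient never appears. The same argument gives a larger range of step sizes and a rate that is never worse.
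\end{abstract}

\section{Introduction}

Many learning tasks lead to the problem
\begin{equation}\label{eq:opt}
\min_{x\in\R^d}\quad \psi(x):=F(x)+h(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which $F$ averages a large number of losses and $h$ is cheap to differentiate. Mini-batch SGD samples the gradient of the first term and evaluates that of the second:
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta\bigl(g_k+\nabla h(x_k)\bigr),\qquad
g_k=\frac1B\sum_{j=1}^B\frac{\nabla f_{\xi_{k,j}}(x_k)}{np_{\xi_{k,j}}}.
\end{equation}
Here $\eta$ is the step size, $B$ is the batch size, and each index $\xi_{k,j}$ equals $i$ with probability $p_i>0$.

Li, Xu, and Xing \cite[Theorem 3.1]{LXX} proved that \eqref{eq:sgd} converges linearly in mean square to a neighborhood of the minimizer $x^*$. They require $\psi$ to be $\lambda$-strongly convex, but ask only for Lipschitz continuous gradients of the $f_i$ and $h$. As $B\to\infty$, their bound recovers the sharp rate of gradient descent. To reach this precision they quote the strengthened cocoercivity inequality \cite[Theorem 2.1.12]{Nes},
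\begin{equation}\label{eq:nes}
\langle\nabla\psi(x),x-x^*\rangle\ge\frac{\lambda L}{L+\lambda}\|x-x^*\|^2+\frac1{L+\lambda}\|\nabla\psi(x)\|^2,
\end{equation}
where $L$ is a Lipschitz constant of $\nabla\psi$. They then express the sampling noise through $\|\nabla\psi(x)\|^2$, so that the last term can absorb it. We know of no other proof of their theorem, and we ask:

\medskip
\emph{Can the theorem be read off directly from the definitions of smoothness and strong convexity, with no loss in any constant?}
\medskip

Earlier analyses fall into two groups. The first expands $\|x_{k+1}-x^*\|^2$ in powers of $\eta$ and pays for the quadratic term with the linear one. Examples are Bach and Moulines \cite{BM}, Needell et al.\ \cite{NSW}, Garrigos and Gower \cite[Theorem 5.8]{GG}, and \cite{LXX} itself. From this group we borrow the comparison of a sampled gradient with its value at $x^*$.

The second group treats SGD as an exact gradient step plus centered noise, and it is the closest to our argument. Sayed \cite[Lemma 3.1]{Say} (see also Yuan et al.\ \cite[Lemma 1]{YYS}) considered twice differentiable objectives, noise of variance at most $\gamma^2\|x-x^*\|^2+\sigma^2$, and $\eta<2\lambda/(L^2+\gamma^2)$. That result does not contain the theorem of \cite{LXX}, whose step sizes approach $2/(L+\lambda)$ and whose objectives, such as the squared hinge loss, need not be twice differentiable. The sharp contraction factor of an exact gradient step is also known. Polyak \cite[Section 1.4]{Pol} obtained it from the Hessian, and Taylor et al.\ \cite[Theorem 3.1]{THG} from a weighted sum of interpolation inequalities. We obtain it by a four-point comparison. This device, including the choice of points, is adapted from Berger et al.\ \cite[Theorem 4.1]{BAJN}, who used it to pass from Taylor remainder bounds to continuity estimates for the gradient. Wachsmuth and Wachsmuth \cite[Lemma 2.1]{WW} used the same comparison to prove the Baillon--Haddad theorem.

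The individual ideas are therefore not new. We combine them into one direct argument that invokes none of the results above, with the following outcomes.
\begin{itemize}
\item We prove the theorem of \cite{LXX} at full strength in three short steps. The only fact needed from convex analysis is that the Taylor remainder of $\psi$ lies between two quadratics.
\item We remove three parts of the original proof: inequality \eqref{eq:nes}, the conversion of the noise into a gradient norm and its absorption, and the separate check that the rate lies in $(0,1)$.
\item With no further estimate, we split the step size condition into a deterministic and a stochastic condition, which together are weaker than the original one.
\end{itemize}

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} contains the proof and compares it with the original. Section \ref{sec:4} records the larger step size range, and Section \ref{sec:5} concludes.

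\section{Preliminaries}\label{sec:2}

\subsection{Notations}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Every random vector below takes finitely many values. Its variance is $\V[X]:=\E\|X-\E X\|^2$, and we have
\begin{equation}\label{eq:var}
\E\|X\|^2=\|\E X\|^2+\V[X],\qquad \V[X]\le2\,\E\|X-Y\|^2+2\,\V[Y].
\end{equation}
The identity follows by expanding the square. For the inequality, apply $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ to the centered versions of $X-Y$ and $Y$, and use $\V[X-Y]\le\E\|X-Y\|^2$. The average of $B$ independent copies of $X$ has variance $\V[X]/B$, because the centered cross terms have mean zero.

\subsection{Smoothness and Strong Convexity}

\begin{definition}
Let $L,\lambda>0$. A differentiable function $\psi:\R^d\to\R$ is \emph{$L$-smooth} if $\nabla\psi$ is $L$-Lipschitz, and \emph{$\lambda$-strongly convex} if $\psi-\frac\lambda2\|\cdot\|^2$ is convex.
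\end{definition}

A function with both properties satisfies, for all $y,u\in\R^d$,
\begin{equation}\label{eq:quad}
\frac\lambda2\|u\|^2\le\psi(y+u)-\psi(y)-\langle\nabla\psi(y),u\rangle\le\frac L2\|u\|^2.
\end{equation}
The lower bound says that $\psi-\frac\lambda2\|\cdot\|^2$ lies above its tangent plane at $y$. For the upper bound, write the middle expression as $\int_0^1\langle\nabla\psi(y+tu)-\nabla\psi(y),u\rangle\,dt$, whose integrand is at most $Lt\|u\|^2$.

\section{Convergence Analysis}\label{sec:3}

We work in the setting of \cite{LXX}.

\medskip
\noindent\textbf{Assumption.} The functions $f_1,\dots,f_n,h$ are smooth with positive constants $L_1,\dots,L_n,L_h$, respectively, and $\psi$ is $\lambda$-strongly convex.

\medskip
\noindent\textbf{Algorithm (mini-batch SGD).} Start from a given $x_1\in\R^d$. For $k=1,\dots,K$, draw $\xi_{k,1},\dots,\xi_{k,B}$ from $(p_1,\dots,p_n)$, independently of each other and of the past, and apply \eqref{eq:sgd}.
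\medskip

By the triangle inequality, $\psi$ is $L$-smooth with
\[
L:=\frac1n\sum_{i=1}^nL_i+L_h.
\]

\begin{theorem}[Li, Xu, and Xing {\cite[Theorem 3.1]{LXX}}]\label{thm:main}
Under the Assumption, let $x^*$ minimize $\psi$, and put
\[
s_F:=\frac2{B\lambda^2n}\sum_{i=1}^n\frac{L_i^2}{np_i},\qquad
\sigma_F:=\frac1B\Bigl(\frac1n\sum_{i=1}^n\frac{\|\nabla f_i(x^*)\|^2}{np_i}-\|\nabla F(x^*)\|^2\Bigr).
\]
If
\begin{equation}\label{eq:eta}
0<\eta\le\frac2{(s_F+1)(L+\lambda)},
\end{equation}
then $q:=2\eta\lambda L/(L+\lambda)$ lies in $(0,1)$, and the iterates satisfy
\begin{equation}\label{eq:main}
\E\|x_{K+1}-x^*\|^2\le(1-q)^K\|x_1-x^*\|^2+R,\qquad R:=\frac{2\eta^2\sigma_F}q.
\end{equation}
\end{theorem}

\begin{proof}
Translate so that $x^*=0$; thus $\nabla\psi(0)=0$. Condition on $x_k=x$. The vector $g_k$ is the average of $B$ independent copies of $Y(x)$, where $Y(z):=\nabla f_\xi(z)/(np_\xi)$ and $\xi$ has law $(p_i)$. Since $\E Y(z)=\nabla F(z)$, the next iterate has mean $m:=x-\eta\nabla\psi(x)$ and variance $\eta^2\V[Y(x)]/B$.

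\smallskip
\emph{Step 1: the mean.} Let $w$ have length $\|x\|$ and the direction of $m$ (any direction if $m=0$). Put $a=(x+w)/2$ and $b=(x-w)/2$, so that
\[
x=a+b,\qquad w=a-b,\qquad \|a\|^2+\|b\|^2=\|x\|^2.
\]
Add the lower bounds in \eqref{eq:quad} for $(y,u)=(0,a)$ and $(x,-a)$, and add the upper bounds for $(y,u)=(0,b)$ and $(x,-b)$. This gives
\[
\lambda\|a\|^2-\langle\nabla\psi(x),a\rangle\le\psi(a)+\psi(b)-\psi(0)-\psi(x)\le L\|b\|^2-\langle\nabla\psi(x),b\rangle.
\]
Hence $\langle\nabla\psi(x),w\rangle\ge\lambda\|a\|^2-L\|b\|^2$. As $\langle x,w\rangle=\|a\|^2-\|b\|^2$ and $\eta(L+\lambda)\le2$,
\[
\|m\|\,\|x\|=\langle m,w\rangle\le(1-\eta\lambda)\|a\|^2+(\eta L-1)\|b\|^2\le(1-\eta\lambda)\|x\|^2.
\]
Since $m=0$ when $x=0$, we have in all cases
\begin{equation}\label{eq:mean}
\|m\|\le(1-\eta\lambda)\|x\|.
\end{equation}

\emph{Step 2: the variance.} By the identity in \eqref{eq:var}, $\sigma_F=\V[Y(0)]/B\ge0$. Also $\|Y(x)-Y(0)\|\le L_\xi\|x\|/(np_\xi)$. The inequality in \eqref{eq:var} therefore gives
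\begin{equation}\label{eq:noise}
\frac{\V[Y(x)]}B\le\frac2B\sum_{i=1}^np_i\frac{L_i^2\|x\|^2}{(np_i)^2}+2\sigma_F=s_F\lambda^2\|x\|^2+2\sigma_F.
\end{equation}

\emph{Step 3: their sum.} Adding the squared norm of the mean and the variance, we obtain
\begin{equation}\label{eq:step}
\E\bigl[\|x_{k+1}\|^2\mid x_k\bigr]\le\theta\|x_k\|^2+2\eta^2\sigma_F,\qquad \theta:=(1-\eta\lambda)^2+s_F\eta^2\lambda^2>0.
\end{equation}
By \eqref{eq:eta},
\begin{equation}\label{eq:theta}
\theta=1-2\eta\lambda+(s_F+1)\eta^2\lambda^2\le1-2\eta\lambda+\frac{2\eta\lambda^2}{L+\lambda}=1-q.
\end{equation}
In particular, the positive number $q$ is less than $1$. Take expectations in \eqref{eq:step}, iterate, and use $\sum_{j\ge0}(1-q)^j=1/q$ to get \eqref{eq:main}.
\end{proof}

Step 1 has a simple picture. The points $0,a,x,b$ are the vertices of a rectangle. One diagonal joins the minimizer to the current iterate, and the other is parallel to $m$. Strong convexity is used along two opposite sides and smoothness along the other two, and the function values cancel.

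The table compares the two proofs. Step 2 is the variance estimate of \cite{LXX}, written compactly and stopped before its conversion to a gradient norm. The structural savings come from Steps 1 and 3.

\begin{center}
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.27\textwidth}}
\toprule
 & Proof in \cite{LXX} & Proof above\\
\midrule
Convex analysis & Quotes \eqref{eq:nes} and $\|\nabla\psi(x)\|\ge\lambda\|x-x^*\|$ & Only \eqref{eq:quad}, proved here\\[3pt]
Recursion & Carries both the distance and the gradient norm & Carries the distance only\\[3pt]
Noise & Converted to a gradient norm, then absorbed & Added as it stands\\[3pt]
$q<1$ & Separate algebraic computation & Immediate from $\theta>0$\\
\bottomrule
\end{tabular}
\end{center}

A self-contained version of the original proof must also establish \eqref{eq:nes}. The route in \cite{Nes} starts from quadratic bounds like \eqref{eq:quad}, proves cocoercivity by minimizing a tilted function, applies it to $\psi-\frac\lambda2\|\cdot\|^2$, and treats $L=\lambda$ separately. Step 1 replaces both that derivation and its later use.

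No proof can get by with a weaker deterministic estimate, because Theorem \ref{thm:main} itself implies \eqref{eq:mean}. Indeed, take $n=K=1$, $f_1=0$, $h=\psi$, and the largest step size in \eqref{eq:eta}. Every $L_1>0$ is admissible and $\sigma_F=0$. As $L_1\to0$, inequality \eqref{eq:main} becomes the square of \eqref{eq:mean} at $\eta=2/(L+\lambda)$. Smaller step sizes follow by taking convex combinations of this gradient step with the identity map.

\section{Separate Roles of the Sampled and Exact Gradients}\label{sec:4}

Condition \eqref{eq:eta} multiplies the sampling factor $s_F+1$ by the smoothness factor $L+\lambda$. Our proof uses this product only in \eqref{eq:theta}. Omitting that line gives a stronger statement.

\begin{theorem}\label{thm:wide}
Under the Assumption, suppose that
\begin{equation}\label{eq:wide}
0<\eta\le\frac2{L+\lambda}\qquad\text{and}\qquad\eta<\frac2{(s_F+1)\lambda}.
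\end{equation}
Then $q':=\eta\lambda\bigl(2-(s_F+1)\eta\lambda\bigr)$ lies in $(0,1)$, and
\[
\E\|x_{K+1}-x^*\|^2\le(1-q')^K\|x_1-x^*\|^2+R',\qquad R':=\frac{2\eta^2\sigma_F}{q'}.
\]
Every $\eta$ satisfying \eqref{eq:eta} satisfies \eqref{eq:wide}, and for such $\eta$ we have $q'\ge q$ and $R'\le R$.
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:step} used only the first condition in \eqref{eq:wide}. We have $q'=1-\theta<1$, and the second condition says that $q'>0$. Iterating \eqref{eq:step} gives the bound. Condition \eqref{eq:eta} implies \eqref{eq:wide} because $s_F,L>0$. Finally, \eqref{eq:theta} gives $q'\ge q$, and hence $R'\le R$.
\end{proof}

This sharpens the asymmetry observed in \cite{LXX}. The batch size and the sampling probabilities are absent from the first condition in \eqref{eq:wide}. The constant $L_h$ is absent from the second condition and from the formulas for $q'$ and $R'$.

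\begin{corollary}
If $L\le(2s_F+1)\lambda$, then $\eta=1/((s_F+1)\lambda)$ satisfies \eqref{eq:wide} and gives
\[
q'=\frac1{s_F+1},\qquad R'=\frac{2\sigma_F}{(s_F+1)\lambda^2}.
\]
\end{corollary}

\begin{proof}
For this $\eta$, the hypothesis is equivalent to $\eta(L+\lambda)\le2$, and the second condition in \eqref{eq:wide} is clear. Substitute into Theorem \ref{thm:wide}.
\end{proof}

The best rate allowed by \eqref{eq:eta} is $4\lambda L/((s_F+1)(L+\lambda)^2)$. The corollary improves it by the factor $(L+\lambda)^2/(4\lambda L)$, at the price of a radius that is larger by the factor $L/\lambda$.

The one-step bound \eqref{eq:step} can hold with equality. Let $d=1$, $n=2$, $p_1=p_2=\frac12$, and, for some $c>0$,
\[
f_1(x)=-f_2(x)=\frac c2(x+1)^2,\qquad h(x)=\frac\lambda2x^2.
\]
Then $x^*=0$, $L_1=L_2=c$, $s_F\lambda^2=2c^2/B$, and $\sigma_F=c^2/B$. At $x_k=1$, both sides of \eqref{eq:step} equal $(1-\eta\lambda)^2+4\eta^2c^2/B$, for every $\eta$ and $B$.

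\section{Conclusions}\label{sec:5}

Does the theorem of Li, Xu, and Xing follow directly from the definitions? It does, with the same constants. Four uses of the quadratic bounds control the mean of the next iterate, one comparison with the minimizer controls its variance, and the theorem follows by adding the two. The argument also separates the restriction that smoothness places on the step size from the one that sampling places on it. We have not determined whether the resulting $K$-step bound is sharp, since the example above concerns a single step.

\end{document}
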